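# Minmax regret 1-center problem on a network with $q$ scenarios in $O(mnq)$ expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minmax regret 1-center problem on an undirected network with $n$ nodes and $m$ edges, when the node weights are described by $q$ scenarios and the distance matrix is given. Aloulou, Kalaï and Vanderpooten solved it in $O(mnq(\log n+q))$ time. In the unit-cost real arithmetic model, we give an exact randomized algorithm with $O(mnq)$ expected time and a deterministic algorithm with $O(mn\min\{q\log\log n,\ q+\log n\})$ time. The improvement persists for a single scenario: the weighted absolute 1-center is found in $O(mn)$ expected time, or in $O(mn\log\log n)$ deterministic time, whereas the 1979 algorithm of Kariv and Hakimi takes $O(mn\log n)$ time. The main tool is a procedure which sorts all the rows of the distance matrix, with an arbitrary offset in each column, in $O(mn)$ total time.

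**Key words:** Robustness, Minmax regret, 1-center location problem, Fractional cascading.

## 1 Introduction

The quality of a site for an emergency facility is usually judged by the service offered to the worst-placed customer. On a network, this leads to the *absolute 1-center* problem of Hakimi [9]: find a point, possibly inside an edge, whose largest weighted distance to the nodes is as small as possible.

Given the distance matrix of a network with $n$ nodes and $m$ edges, Kariv and Hakimi [10] solved this problem in $O(mn\log n)$ time. Their bound for equal weights is $O(mn+n^2\log n)$, where the second term pays for sorting the rows of the matrix. Megiddo [12] obtained a linear time algorithm on trees. To our knowledge, $O(mn\log n)$ is still the best published bound for general weighted networks. Recent progress on computing the distance matrix itself [1] does not change these bounds, since they take the matrix as given.

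Weights represent demands, which are seldom known when the site is chosen. A standard remedy is to minimize the maximal *regret*, that is, the largest excess of the cost of a site over the optimal cost of a scenario [11]. For weights varying in intervals, Averbakh and Berman [3] gave an $O(mn^2\log n)$ algorithm, which Yu, Lin and Wang [14] improved to $O(mn\log n)$.

The case of a list of $q$ scenarios was treated by Aloulou, Kalaï and Vanderpooten [2]. They run the algorithm of [10] once per scenario and then examine $O(mnq)$ subintervals of the edges, in $O(mnq(\log n+q))$ total time. The term quadratic in $q$ is easy to remove. On each edge, the maximal regret is the upper envelope of $nq$ functions of the type considered in [10], which gives $O(mnq\log(nq))$ time. The real obstacle is the computation of the $q$ optimal costs, for which known methods take $O(mnq\log n)$ time.

In this paper, we overcome this obstacle. The table below compares the bounds. All of them assume that the distance matrix is given and that arithmetic operations on real numbers take unit time.

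| | $q$ scenarios | Absolute 1-center |
|---|---|---|
| Published [2, 10] | $O(mnq(\log n+q))$ | $O(mn\log n)$ |
| Direct use of the method of [10] | $O(mnq\log(nq))$ | $O(mn\log n)$ |
| This paper, expected time | $O(mnq)$ | $O(mn)$ |
| This paper, deterministic | $O(mn\min\{q\log\log n,\ q+\log n\})$ | $O(mn\log\log n)$ |

The new bounds hold for every density of the network. The deterministic one is $O(mnq)$ as soon as $q\ge\log n$.

Several of our ingredients are classical. Sharing one sorted list among the edges incident to a node comes from the unweighted algorithm of [10]. The bridges and the potential argument of section 3.2 are adapted from the fractional cascading of Chazelle and Guibas [6]. Sampling and then testing follows Clarkson [7] and Chan [5], and the elimination of lines by pairs is due to Dyer [8] and Megiddo [12]. What we add is the use of cascading along shortest path trees to sort at all nodes in $O(mn)$ time (Lemma 1), and a way of recovering the exact optimum from one such sorting (Lemmas 4 to 6).

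Section 2 formulates the problem. Section 3 develops the algorithms and proves the bounds. Section 4 works through a small example, and section 5 concludes.

## 2 Notations and problem formulation

Let $G=(V,E)$ be a connected simple undirected graph with $V=\{v_1,\dots,v_n\}$, $n\ge2$, and $m\ge n-1$ edges. Edge $e$ has length $d_e>0$. A *point* of $G$ is a node or a point of an edge, and $d(x,y)$ is the shortest path distance. The distances between nodes are part of the input.

Arithmetic operations and comparisons on reals take unit time, as do the usual operations on $O(\log n)$-bit integers and the drawing of a random edge. We write $\log x$ for $\max\{1,\log_2x\}$. Medians are computed in linear time [4].

Let $S$ be a set of $q$ scenarios, and let $w_i^s\ge0$ be the weight of $v_i$ under scenario $s$. The cost of a point, the optimal cost and the maximal regret are
$$D^s(x)=\max_{1\le i\le n}w_i^s\,d(x,v_i),\qquad D^{*s}=\min_{x\in G}D^s(x),\qquad R(x)=\max_{s\in S}\,\bigl(D^s(x)-D^{*s}\bigr).$$
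The *minmax regret 1-center* problem asks for a point minimizing $R$. A scenario whose weights are all zero has zero regret everywhere, so we may assume that there is none.

It is convenient to treat cost and regret together. An *instance* is a nonempty set of *clients*. Client $k$ has a node $z_k$, a weight $w_k>0$ and a real addend $a_k$. We put
$$f_k(x)=w_k\,d(x,z_k)+a_k,\qquad F(x)=\max_kf_k(x),\qquad \lambda^*=\min_{x\in G}F(x).$$
To *solve* the instance is to find $\lambda^*$ and a point attaining it. We denote the number of clients by $h$, and we call the instance *small* if $h\le2n$.

For a fixed $s$, the clients $(v_i,w_i^s,0)$ with $w_i^s>0$ form a small instance with $F=D^s$. The clients $(v_i,w_i^s,-D^{*s})$, for all $i$ and $s$ with $w_i^s>0$, form the *regret instance*. It has $F=R$ and $h\le nq$.

We identify an edge $e=(u,v)$ with $[0,d_e]$, the abscissa $t$ being measured from $u$. On this edge, $d(t,z)=\min\{d(u,z)+t,\ d(v,z)+d_e-t\}$ for every node $z$. Hence
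$$f_k(t)=\eta_{ek}-w_k\,|t-p_{ek}|, \tag{1}$$
where
$$p_{ek}=\frac{d_e+d(v,z_k)-d(u,z_k)}2,\qquad \eta_{ek}=w_k\,\frac{d_e+d(u,z_k)+d(v,z_k)}2+a_k. \tag{2}$$
We extend (1) to all real $t$ and call it a *tent*, with *peak* $p_{ek}$ and *height* $\eta_{ek}$. Let $\lambda_e$ be the minimum of $F$ on $[0,d_e]$, so that $\lambda^*=\min_e\lambda_e$.

For a real *level* $\lambda$, let $\rho_k=\rho_k(\lambda)=(\lambda-a_k)/w_k$. The set $\{t:f_k(t)\ge\lambda\}$ is the interval $I_{ek}=[\beta_{ek},\gamma_{ek}]$, where
$$\beta_{ek}=-\bigl(d(u,z_k)-\rho_k\bigr),\qquad \gamma_{ek}=d_e+\bigl(d(v,z_k)-\rho_k\bigr). \tag{3}$$
This interval is nonempty exactly when $\eta_{ek}\ge\lambda$, and its midpoint is then $p_{ek}$. Consequently,
$$\lambda_e<\lambda\iff\text{the intervals } I_{ek}\text{ do not cover }[0,d_e]. \tag{4}$$

## 3 Solution method

### 3.1 Principle

Our approach has the following steps.

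- By (3), the endpoints of the intervals are ordered on all edges once the numbers $d(v,z_k)-\rho_k$ are sorted at every node $v$. For a small instance, we carry out all these sortings in $O(mn)$ time (section 3.2).
- This allows us to compare every $\lambda_e$ with a given level in $O(mn)$ time (section 3.3).
- One such test suffices to solve a small instance if we may sample edges at random. Deterministically, it suffices to enclose $\lambda^*$ between two levels separated by few heights (section 3.4).
- We solve one small instance per scenario, reduce the regret instance to a small one (section 3.5), and solve the latter.

### 3.2 Sorting at all nodes

If a shortest path from $z_k$ to $v$ ends with the edge $e=(u,v)$, then the number attached to $k$ at $v$ is the number attached to $k$ at $u$ plus $d_e$. This shift does not depend on $k$. We use this fact to deduce the position of $k$ at $v$ from its position at $u$ in constant amortized time.

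**Lemma 1** *Let $z_1,\dots,z_h$ be nodes, not necessarily distinct, with $h\le2n$, and let $\rho_1,\dots,\rho_h$ be reals. In $O(mn)$ deterministic time, one can list, for every node $v$, the indices $k$ in nondecreasing order of $d(v,z_k)-\rho_k$.*

**Proof:**
*Auxiliary graph.* Replace each node $v$ by a path of zero-length edges. This path has one copy of $v$ for each edge incident to $v$, to which that edge is attached. It also has one copy for each $k$ with $z_k=v$, called the *root* of $k$. The resulting graph has $N=2m+h$ nodes and maximum degree at most 3, and it preserves distances. Replace each of its edges by two opposite arcs. Every node is then incident to at most six arcs.

The *key* of $k$ at a copy $x$ of $v$ is $\kappa_k(x)=d(v,z_k)-\rho_k$. An arc $(x,y)$ of length $\ell$ is *tight* for $k$ if $\kappa_k(y)=\kappa_k(x)+\ell$. All arcs of a shortest path leaving the root of $k$ are tight. A graph search therefore finds, in $O(N)$ time, a spanning tree $T_k$ of tight arcs directed away from this root.

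*Lists and bridges.* Each node $x$ holds a doubly linked list $L_x$ of records, sorted by key. Initially it contains only two sentinels, with keys $-\infty$ and $+\infty$. It will receive one record for each $k$, together with some auxiliary records.

A *bridge* of an arc $(x,y)$ of length $\ell$ is a linked pair formed by a record of $L_x$, with some key $\kappa$, and a record of $L_y$ with key $\kappa+\ell$. The sentinels provide the first and last bridges of every arc. Any other bridge consists of two auxiliary records, created for it alone and labelled with its arc. The bridges of an arc will always occur in the same order in both lists.

Two consecutive bridges of an arc delimit a *gap*. The gap consists of all records lying strictly between them in $L_x$ or in $L_y$, including auxiliary records of other arcs. Its *size* is the number of these records.

*Insertion.* We insert the indices one after another. Index $k$ is first placed in the list of its root by scanning that list. We then process the arcs of $T_k$, parents before children.

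Consider such an arc $(x,y)$, of length $\ell$. Starting from the record of $k$ in $L_x$, walk in both directions to the nearest bridges of this arc. Their keys in $L_x$ enclose $\kappa_k(x)$. Since the arc is tight, their keys in $L_y$ enclose $\kappa_k(y)$. We can therefore insert $k$ between them in $L_y$, keeping $L_y$ sorted. This takes $O(g)$ time, where $g$ is the size of the gap after the insertion.

If $g>80$, we also *split* the gap. Merge its two sorted parts, adding $\ell$ to the keys from $L_x$ for the purpose of comparison. Cut the merged sequence into consecutive blocks of 40 records, the last block possibly being shorter. Between two consecutive blocks, create a bridge with keys $\kappa-\ell$ in $L_x$ and $\kappa$ in $L_y$, where $\kappa$ is the last merged key of the earlier block. In each list, place the new record after the records of the earlier blocks and before those of the later blocks, keeping the new bridges in the order of the cuts.

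Both lists remain sorted, and the bridges remain in the same order in both. A split takes $O(g)$ time, creates at most $g/40$ bridges, and replaces the gap by gaps of size at most 40.

At the end, the required list for $v$ is read from the list of any copy of $v$, skipping the sentinels and auxiliary records.

*Running time.* Let
$$\Phi=\sum\max\{0,\ \text{size}-40\},$$
the sum being over all gaps of all arcs. Initially $\Phi=0$, and $\Phi$ is never negative. There are $Nh$ insertions of indices, and each increases $\Phi$ by at most 6.

A split of a gap of size $g>80$ removes the term $g-40$ from $\Phi$, and the gaps replacing it contribute nothing. It creates at most $g/20$ records, each of which lies in at most five gaps of other arcs. It thus decreases $\Phi$ by at least
$$g-40-\frac{5g}{20}\ \ge\ \frac g4 .$$
The sizes of the split gaps therefore sum to at most $24Nh$.

An arc processed without a split takes $O(1)$ time. Hence all arcs are processed in $O(Nh)$ time, and $O(Nh)$ records are created in total. Distinct indices have distinct roots, so each list is scanned as a root list at most once. These scans also take $O(Nh)$ time. Finally, $Nh=O(mn)$. □

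### 3.3 Testing a level and solving one edge

**Lemma 2** *(a) Suppose that $j$ nonempty closed intervals are given, each with a distinguished point in it, in nondecreasing order of these points. Their union can be computed in $O(j)$ time.*

*(b) Given a small instance and a level $\lambda$, the edges with $\lambda_e<\lambda$ can all be found in $O(mn)$ deterministic time. In particular, we can decide whether $\lambda^*<\lambda$ within this time.*

**Proof:**
(a) Keep the components of the current union on a stack, from left to right. Each of them contains an earlier distinguished point, so none lies entirely to the right of the next interval. The components meeting that interval are therefore at the top of the stack. Pop them and push their union with the interval. There are $j$ pushes in all.

(b) Apply Lemma 1 to the numbers $\rho_k(\lambda)$. For $e=(u,v)$, equation (3) shows that the reversed list of $u$ orders the intervals $I_{ek}$ by their left endpoints. Discard the empty intervals and use (a) and (4). This takes $O(n)$ time per edge. □

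The next lemma is the local step of Kariv and Hakimi [10], with addends allowed. We include the short proof.

**Lemma 3** *The upper envelope of $j$ tents has at most $3j$ breakpoints and can be computed in $O(j\log j)$ time. For a small instance, $\lambda_e$ and a point attaining it can thus be found in $O(n\log n)$ time for any given edge $e$.*

**Proof:**
Add the tents in nondecreasing order of weight. When a tent $f$ of weight $w$ is added, the current envelope $\varphi$ has slopes in $[-w,w]$. So $f-\varphi$ is nondecreasing to the left of the peak of $f$ and nonincreasing to its right. The set where $f>\varphi$ is then an interval, and at most three breakpoints appear. Two envelopes can be merged in time linear in their sizes, so divide and conquer gives the stated time. □

### 3.4 Solving a small instance

**Lemma 4** *A small instance can be solved exactly in $O(mn)$ expected time.*

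**Proof:**
Draw $\sigma=\lceil m/\log n\rceil$ edges independently and uniformly, and solve them by Lemma 3. Let $\lambda$ be the smallest value obtained. Use Lemma 2 to find the edges with $\lambda_e<\lambda$, and solve these by Lemma 3. The best point found is optimal.

Let $Z$ be the number of edges with $\lambda_e<\lambda$. The running time is $O(mn+Zn\log n)$. Order the edges by nondecreasing $\lambda_e$. If $Z\ge j$, then none of the first $j$ edges was drawn. Hence
$$\Pr(Z\ge j)\le(1-j/m)^\sigma\le\exp(-j/\log n).$$
Summing over $j\ge1$ gives $\mathbb E[Z]\le\log n$. The expected time is $O(mn+n\log^2n)=O(mn)$. □

We turn to deterministic methods. A *bracket* is a pair $(\lambda^-,\lambda^+)$ with $\lambda^-\le\lambda^*<\lambda^+$, where $\lambda^+$ is finite and $\lambda^-$ may be $-\infty$. A tent $(e,k)$ is *low* if $\eta_{ek}\le\lambda^-$, *high* if $\eta_{ek}\ge\lambda^+$, and *undecided* otherwise. The next lemma shows that only undecided tents cost a logarithmic factor.

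**Lemma 5** *Given a bracket with $U$ undecided tents, a small instance can be solved in $O(mn+U\log n)$ deterministic time.*

**Proof:**
Apply Lemma 1 at level $\lambda^+$, and let the intervals (3) refer to this level. Fix an edge $e$ and drop the subscript $e$. Let $F^{\rm und}$ and $F^{\rm high}$ be the upper envelopes of its undecided and high tents, an empty envelope being $-\infty$. On $[0,d_e]$ we have $F\ge\lambda^-$, while low tents never exceed $\lambda^-$ and undecided tents stay below $\lambda^+$. Therefore
$$\min\{F,\lambda^+\}=\max\bigl\{\lambda^-,\ F^{\rm und},\ \min\{F^{\rm high},\lambda^+\}\bigr\}. \tag{5}$$
By Lemma 3, the functions $F^{\rm und}$ of all edges are obtained in $O(mn+U\log n)$ time. We show that $\min\{F^{\rm high},\lambda^+\}$ can be computed in $O(n)$ time per edge.

Consider only the high tents, assuming that there are some. Their intervals $I_k=[\beta_k,\gamma_k]$ are nonempty. By (3), the lists of the two ends of $e$ give them in order of $\beta_k$ and in order of $\gamma_k$. Their union is computed by Lemma 2(a), and $\min\{F^{\rm high},\lambda^+\}=\lambda^+$ on it. Outside the union, (1) gives $F^{\rm high}=\lambda^+-\min\{A,B\}$, where
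$$A(t)=\min_{k:\ \gamma_k\le t}w_k(t-\gamma_k),\qquad B(t)=\min_{k:\ \beta_k\ge t}w_k(\beta_k-t),$$
and an empty minimum is $+\infty$. By symmetry, it is enough to compute $A$.

Number the high tents so that $\gamma_1\le\gamma_2\le\cdots$, and let
$$A_j(t)=\min_{k\le j}w_k(t-\gamma_k)\qquad\text{for } t\ge\gamma_j.$$
This function is concave and nonnegative. It equals $A$ on $[\gamma_j,\gamma_{j+1})$, and on $[\gamma_j,\infty)$ if $j$ is the last index. Store its linear pieces on a stack, with the leftmost piece on top.

To pass to $A_{j+1}$, first output and remove the part to the left of $\gamma_{j+1}$, cutting at most one piece. The function
$$A_j(t)-w_{j+1}(t-\gamma_{j+1})$$
is concave and is nonnegative at $\gamma_{j+1}$. It is thus nonnegative exactly on an initial interval of $[\gamma_{j+1},\infty)$, possibly unbounded. On this interval the new line replaces $A_j$, and elsewhere nothing changes. We perform the replacement by popping pieces, cutting at most one, and pushing the new piece. After the last index, we output the remaining stack.

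Each step creates $O(1)$ pieces, and each piece is removed once. So $A$ has $O(n)$ pieces and is computed in $O(n)$ time.

A constant number of linear-time merges now yields the function (5) and its minimum on $[0,d_e]$. Since $\lambda^*<\lambda^+$, a point minimizing (5) over all edges minimizes $F$. □

It remains to find a bracket with $O(mn/\log n)$ undecided tents.

**Lemma 6** *(a) A small instance can be solved in $O(mn\log\log n)$ deterministic time.*

*(b) After a deterministic preprocessing of $G$ in $O(mn\log n)$ time, every small instance can be solved in $O(mn)$ deterministic time. The preprocessing takes only $O(mn)$ time if the edge lengths are integers bounded by a fixed polynomial in $n$.*

**Proof:**
Let $\Lambda=F(v_1)+1$, so that $\lambda^*<\Lambda$.

(a) Start from the bracket $(-\infty,\Lambda)$, which has at most $2mn$ undecided tents. As long as some remain, let $\mu$ be a median of their heights. Decide by Lemma 2 whether $\lambda^*<\mu$. If so, set $\lambda^+=\mu$, and otherwise set $\lambda^-=\mu$. Such a round takes $O(mn)$ time and at least halves $U$. After at most $\lceil\log\log n\rceil$ rounds we have $U\le2mn/\log n$, and we apply Lemma 5.

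(b) *Preprocessing.* For each edge $e=(u,v)$, sort the nodes $z$ by $d(v,z)-d(u,z)$. For each node $z$, sort the edges $e=(u,v)$ by $d_e+d(u,z)+d(v,z)$. This takes $O(mn\log n)$ time. For polynomially bounded integer lengths, radix sort takes $O(mn)$ time.

Now consider a small instance, and group its clients by node. By (2), the first orders list the peaks on each edge from left to right. A peak belongs to its interval whenever that interval is nonempty. By Lemma 2(a) and (4), we can thus decide whether $\lambda_e<\lambda$ in $O(n)$ time, for any single edge and any level. By (2) again, the second orders list the $m$ heights of each client in nondecreasing order.

*Candidate levels.* Let $b=\lceil m/\log n\rceil$. Mark every $b$-th height in the list of each client. This gives at most $h\log n$ marks, which we sort in $O(n\log^2n)$ time. Select every $h$-th mark of the sorted sequence. Discard repeated values and values at least $\Lambda$, and add $-\infty$ and $\Lambda$. We obtain levels
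$$-\infty=\mu_0<\mu_1<\dots<\mu_J=\Lambda,\qquad J\le\log n+1.$$
The marks in an open interval $(\mu_{j-1},\mu_j)$ are consecutive in the sorted sequence and none is selected, so there are fewer than $h$ of them. A client with $c$ marks in this interval has fewer than $(c+1)b$ heights in it. The interval therefore contains at most $2hb=O(mn/\log n)$ heights.

*Search.* Set $j=J$ and take the edges one by one. For the current edge $e$, decrease $j$ by one as long as $j>1$ and $\lambda_e<\mu_{j-1}$. This makes at most $m+J$ tests, in $O(mn)$ total time.

The inequality $\lambda^*<\mu_j$ holds throughout. When we leave an edge $e$, we have $\lambda_e\ge\mu_{j-1}$, and this remains true because $j$ never increases. At the end, $(\mu_{j-1},\mu_j)$ is a bracket with $O(mn/\log n)$ undecided tents, and we apply Lemma 5. □

### 3.5 Reduction of the regret instance

**Lemma 7** *From an instance with at most $nq$ clients, one can extract, in $O(nq+mn\log q)$ deterministic time, a small instance with the same optimal value and the same optimal points.*

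**Proof:**
For any level $\lambda$, we have $F(x)\le\lambda$ if and only if $d(x,z_k)\le\rho_k(\lambda)$ for all $k$. The same holds with strict inequalities. Thus the sets $\{F\le\lambda\}$ and $\{F<\lambda\}$ depend only on the smallest $\rho_k(\lambda)$ at each node. This has two consequences.

First, we can decide whether $\lambda^*<\lambda$ in $O(h+mn)$ time. We keep, for this test only, one client with the smallest $\rho_k(\lambda)$ at each occupied node, and apply Lemma 2.

Second, a client $k$ may be deleted if another remaining client $k'$ at the same node satisfies $\rho_{k'}(\lambda^*)\le\rho_k(\lambda^*)$. Indeed, $\{F<\lambda^*\}$ stays empty and $\{F\le\lambda^*\}$ is unchanged.

While $h>2n$, perform the following round. Pair the clients at each node, leaving at most one unpaired per node. There are at least $(h-n)/2>h/4$ pairs. For a pair $\{k,k'\}$, the difference $\rho_k(\lambda)-\rho_{k'}(\lambda)$ is affine in $\lambda$. If it is constant, delete one of the two clients by the rule above. Otherwise, it has a unique zero.

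If there are pairs of the latter kind, let $\mu$ be a median of their zeros, and decide whether $\lambda^*<\mu$. If so, every pair whose zero is at least $\mu$ has a known weak order at $\lambda^*$. If not, the same is true of every pair whose zero is at most $\mu$. Delete one client from each pair whose order is known.

At least half of all pairs lose a client, so $h$ is multiplied by at most $7/8$. A round takes $O(h+mn)$ time, and there are $O(\log q)$ rounds. The values of $h$ decrease geometrically, which gives the bound. □

### 3.6 Algorithm

The complete method is as follows. Small instances are solved by Lemma 4, Lemma 6(a) or Lemma 6(b). In the last case, the preprocessing is done once, before step 1.

**Algorithm**

1. **Optimal costs.** For all $s\in S$, solve the small instance of scenario $s$ and store $D^{*s}$.
2. **Reduction.** Form the regret instance and reduce it to a small instance by Lemma 7.
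3. **Robust center.** Solve this small instance. Return its optimal point $x^*$ and its optimal value $R(x^*)$.

**Theorem 1** *Consider a connected undirected network with $n$ nodes, $m$ edges and a given distance matrix, and $q$ scenarios of nonnegative node weights. In the model of section 2, a minmax regret 1-center and its maximal regret can be computed*

*(a) in $O(mnq)$ expected time, by a randomized algorithm whose answer is always correct;*

*(b) in $O(mn\min\{q\log\log n,\ q+\log n\})$ deterministic time;*

*(c) in $O(mnq)$ deterministic time, if $q\ge\log n$ or if the edge lengths are integers bounded by a fixed polynomial in $n$.*

**Proof:**
The regret instance has objective $R$, and step 2 preserves its optimal value and optimal points. The algorithm is therefore correct. Step 2 takes $O(nq+mn\log q)=O(mnq)$ time.

Steps 1 and 3 solve $q+1$ small instances on the same network. They take $O(mnq)$ expected time by Lemma 4, which proves (a). They take $O(mnq\log\log n)$ time by Lemma 6(a), and $O(mn\log n+mnq)$ time by Lemma 6(b). Choosing the better of the two proves (b). Statement (c) follows from Lemma 6(b). □

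Applying step 1 to a single scenario improves the bound of Kariv and Hakimi.

**Theorem 2** *Given the distance matrix, a weighted absolute 1-center of a connected undirected network can be found in $O(mn)$ expected time, and in $O(mn\log\log n)$ deterministic time.*

If the distance matrix is not given, it can be computed once in $O(mn\log\alpha(m,n))$ time, where $\alpha$ is the inverse Ackermann function [13]. This term must then be added to the bounds above.

## 4 An illustrative example

Let $G$ be a triangle whose edges $(v_1,v_2)$, $(v_1,v_3)$ and $(v_2,v_3)$ have lengths 24, 18 and 30. There are two scenarios.

| weights | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|
| $s_1$ | 1 | 2 | 1 |
| $s_2$ | 1 | 1 | 2 |

Under $s_1$, suppose that the sample of Lemma 4 consists of $(v_1,v_2)$ and $(v_1,v_3)$. Their minima are 28 and 48, so we test the level 28, for which $\rho=(28,14,28)$. On $(v_2,v_3)$, the intervals of $v_3$, $v_1$ and $v_2$ are $[-2,2]$, $[4,20]$ and $[14,46]$. They leave $(2,4)$ uncovered, so this edge must be solved. We find $D^{*s_1}=27$, at distance 3 from $v_2$. Under $s_2$, the optimum lies on the same edge at distance 24 from $v_2$, and $D^{*s_2}=24$.

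The regret instance has six clients, so it is already small. Step 3 returns the point $x^*$ of $(v_2,v_3)$ at distance 17 from $v_2$. Its costs under the two scenarios are 34 and 31, whence $R(x^*)=7$.

Optimality can be checked with (4). At level 7, the smallest values of $\rho_k$ at $v_1$, $v_2$ and $v_3$ are 31, 17 and 15.5. On $(v_2,v_3)$, the corresponding intervals $[7,17]$, $[17,43]$ and $[-14.5,14.5]$ cover the edge. Every point of $(v_1,v_2)$ is at distance at least $18>15.5$ from $v_3$, and every point of $(v_1,v_3)$ is at distance at least $24>17$ from $v_2$. No point therefore has a maximal regret below 7.

## 5 Conclusions

Given the distance matrix, the minmax regret 1-center problem with $q$ weight scenarios can be solved in $O(mnq)$ expected time. This is the time needed merely to evaluate each node's weighted distance once on every edge under every scenario. The gain comes from treating the edges together, so that their sorting work is shared along shortest paths. It also benefits the classical absolute 1-center problem.

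We have not obtained a deterministic $O(mnq)$ bound in full generality. For arbitrary real lengths and $q<\log n$, our deterministic bound may exceed it by a factor of up to $\log\log n$. By Lemma 5, it would be enough to find a bracket with $O(mn/\log n)$ undecided tents in $O(mn)$ time. Another natural question is whether the same ideas remove the logarithmic factor from the $O(mn\log n)$ bound of [14] for interval weights.
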